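# Necessary and sufficient conditions for nonconvex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient versions of an existence theorem of Castellani, Pappalardo and Passacantando, for bifunctions that need not satisfy the triangle inequality. On a separable metric space, equilibria can be selected consistently on all compact sets if and only if every countable subset carries a potential that is lower semicontinuous from above. On any metric space, the solution set is nonempty and compact on all compact sets if and only if this holds on those with finitely many accumulation points. Noncompact domains and finite systems are also treated.

**Keywords:** Equilibrium problems; semicontinuity from above; linear extensions; coercivity conditions.

## 1 Introduction

Consider a nonempty subset $D$ of a metric space $(X,d)$ and a bifunction $f:D\times D\to\mathbb R$. The equilibrium problem on $K\subseteq D$ asks for

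$$\bar x\in K\ \text{ such that }\ f(\bar x,y)\ge 0\ \text{ for all } y\in K. \tag{EP}$$

We write $S(K)$ for its solution set, and we say that $y$ *improves* $x$ if $f(x,y)<0$. Compact sets are always taken nonempty.

Castellani, Pappalardo and Passacantando [6] studied the class $\mathcal A$ of bifunctions satisfying

$$f(x,y)\le f(x,z)+f(z,y),\qquad \forall x,y,z\in D.$$

They proved that $S(D)\neq\emptyset$ if $f\in\mathcal A$, $D$ is compact, and some section $f(\bar z,\cdot)$ is lower semicontinuous from above. They also gave a version for coercive problems.

Castellani and Giuli [5] replaced the triangle inequality by cyclic antimonotonicity, which amounts to a bound $f(x,y)\ge\varphi(y)-\varphi(x)$. Khanh and Quan [11] required only that there be no finite cycle of improvements and that the sets $\{x:f(x,y)\ge0\}$ be closed. This is the bifunction form of the Bergstrom–Walker theorem [3, 19]; see [8, 9] for further developments.

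The closest results concern binary relations. Smith [16] characterized the complete preorders that attain an optimum on every compact set. Kukushkin [12, 14] showed that it is enough for the improvements to be contained in a strict order closed under limits of monotone sequences, and he found an exact condition for interval orders. Criteria of other kinds appear in [1, 15, 18]. Kukushkin [13] also proved that no condition forbidding a list of "configurations" characterizes existence on all compact sets.

We show that exact sequential conditions do exist for arbitrary bifunctions, once existence is strengthened in either of two natural ways.

The first is to ask for a *consistent selection*. This is a choice of $s(K)\in S(K)$ for every compact $K\subseteq D$ such that

$$s(L)=s(K)\quad\text{whenever } L \text{ is compact and } s(K)\in L\subseteq K.$$

For separable $D$, Theorem 3.1 characterizes the bifunctions that admit one. Its hypothesis is weaker than that of [6] and its conclusion is stronger. The main tool is a version of Szpilrajn's theorem [17] that preserves limits of decreasing sequences. It shows that, on separable spaces, Kukushkin's sufficient condition is equivalent to the existence of a consistent selection.

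The second is to ask that $S(K)$ be nonempty and compact. Theorems 3.2 and 3.3 characterize this property for compact and for closed $K$ in any metric space, and Theorem 4.1 treats systems on products of compact sets.

To our knowledge, the extension theorem and these characterizations are new. We work with the axiom of choice throughout.

## 2 Properties of class $\mathcal P$

Following [7], a real function $\varphi$ is *lower semicontinuous from above* at $x$ if $\varphi(x)\le\lim\varphi(x_n)$ whenever $x_n\to x$ and $\varphi(x_n)$ is nonincreasing. It is *upper semicontinuous from below* if $-\varphi$ has this property.

**Definition 2.1.** A *potential* on $M\subseteq D$ is a function $\varphi:M\to\mathbb R$, lower semicontinuous from above on $M$, such that
$$x,y\in M,\quad f(x,y)<0\quad\Longrightarrow\quad\varphi(y)<\varphi(x).$$
The class $\mathcal P$ consists of the bifunctions for which every countable subset of $D$ carries a potential.

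Potentials on different countable sets need not be related in any way.

**Definition 2.2.** A preorder $\preceq$ is *closed from above* if $x\preceq x_0$ whenever $x_n\to x$ and $x_{n+1}\preceq x_n$ for all $n\ge0$. A partial order is *compatible* with $f$ if $f(x,y)<0$ implies $y\prec x$, that is, $y\preceq x$ and $y\ne x$.

For partial orders, closedness from above is the $\omega$-transitivity of [14] with the direction reversed. In a metric space it suffices to test it on strictly decreasing sequences.

The first lemma is known for metric spaces [14]. We need it for *Fréchet–Urysohn* spaces, in which each point of the closure of a set is the limit of a sequence from that set.

**Lemma 2.1.** *Let $\preceq$ be a preorder, closed from above, on a compact Fréchet–Urysohn space. Then every chain has a lower bound, and there is a minimal element below every point.*

*Proof.* A nonempty chain contains a coinitial family $(x_\alpha)_{\alpha<\lambda}$, indexed by ordinals, with $x_\beta\preceq x_\alpha$ for $\alpha<\beta$. By compactness, some $x$ lies in the closure of every tail of this family.

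Given $\alpha$, choose $x_{\beta_n}\to x$ with $\beta_n\ge\alpha$. After passing to a subsequence, the ordinals $\beta_n$ are nondecreasing. Hence $x\preceq x_{\beta_0}\preceq x_\alpha$, so $x$ is a lower bound. Zorn's lemma gives the second assertion. □

We now prove the extension theorem. An arbitrary linear extension will not do, because it creates new decreasing sequences whose limits are uncontrolled. We use a lexicographic construction, in the spirit of the Kleene–Brouwer ordering, in which each such limit is also the limit of a sequence that decreases in the original order.

**Proposition 2.1.** *On a separable metric space $D$, every partial order $\preceq$ that is closed from above is contained in a linear order $\le$ that is closed from above.*

*Proof.* Let $(V_n)_{n\ge0}$ list a countable base, with each member repeated infinitely often. Let $\kappa>|D|$ be an uncountable regular cardinal. For $\gamma=\lambda+n<\kappa$, where $\lambda$ is zero or a limit ordinal, put $V_\gamma=V_n$. Fix a well-ordering $\sqsubseteq_\gamma$ of $D$ in which the points of $V_\gamma$ precede all other points.

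Define maps $r_\gamma:D\to D$ recursively by
$$E_\gamma(x)=\{y\in D: r_\beta(y)=r_\beta(x)\ \text{ for all }\beta<\gamma\},$$
$$r_\gamma(x)=\text{the $\sqsubseteq_\gamma$-first element of }\{a\in E_\gamma(x):x\preceq a\}.$$
The last set contains $x$, so the definition makes sense. We have three properties.

- (a) $x\preceq r_\gamma(x)$, and $x\in V_\gamma$ implies $r_\gamma(x)\in V_\gamma$.
- (b) If $y\in E_\gamma(x)$ and $y\preceq x$, then $r_\gamma(y)\sqsubseteq_\gamma r_\gamma(x)$.
- (c) If $\beta<\gamma$, then $r_\gamma(x)\preceq r_\beta(x)$.

The first two follow directly from the definition. For (c), the point $a=r_\gamma(x)$ belongs to $E_\gamma(x)$, so $a\preceq r_\beta(a)=r_\beta(x)$.

*The linear order.* Put $\Phi(x)=(r_\gamma(x))_{\gamma<\kappa}$. Order these sequences and their initial segments lexicographically, using $\sqsubseteq_\gamma$ in coordinate $\gamma$.

By (c), the map $\gamma\mapsto r_\gamma(x)$ never returns to a value it has left. By the choice of $\kappa$, it is eventually equal to some $a$. If $a\ne x$, there are arbitrarily large $\gamma$ with $x\in V_\gamma$ and $a\notin V_\gamma$, contrary to (a). Thus $a=x$, and $\Phi$ is injective.

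Define $y\le x$ by $\Phi(y)\le\Phi(x)$. This is a linear order. Applying (b) at the first coordinate where $\Phi(x)$ and $\Phi(y)$ differ shows that it contains $\preceq$.

*Closedness from above.* Let $x_n\to x$ with $x_{n+1}<x_n$. Let $\delta\le\kappa$ be the least ordinal for which the restrictions $\Phi(x_n)|_\delta$ are not eventually constant in $n$.

If the restrictions to $\gamma$ are eventually constant, then $r_\gamma(x_n)$ is eventually nonincreasing in a well-ordering, and so it is eventually constant too. Therefore $\delta$ is a nonzero limit ordinal, and for each $\gamma<\delta$ the sequence $r_\gamma(x_n)$ has an eventual value $a_\gamma$.

Choose $m$ with $\Phi(x_m)|_\delta<\Phi(x_0)|_\delta$, and let $\gamma_0<\delta$ be the first coordinate where these differ. If $\gamma_0<\gamma<\delta$, then $a_\gamma\in E_\gamma(x_n)$ for large $n\geq m$. Hence
$$\Phi(a_\gamma)|_{\gamma_0+1}=\Phi(x_n)|_{\gamma_0+1}\le\Phi(x_m)|_{\gamma_0+1}<\Phi(x_0)|_{\gamma_0+1},$$
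and so $a_\gamma<x_0$.

Every basic set occurs infinitely often among the sets $V_{\gamma_0+n}$, and $\gamma_0+\omega\le\delta$. We can therefore choose $\gamma_0<\gamma_1<\gamma_2<\dots<\delta$ with
$$x\in V_{\gamma_k}\subseteq B(x,1/k),\qquad k\ge1.$$
Since $x_n\in V_{\gamma_k}$ for large $n$, property (a) gives $a_{\gamma_k}\in V_{\gamma_k}$. Thus $a_{\gamma_k}\to x$. By (c), $a_{\gamma_{k+1}}\preceq a_{\gamma_k}$. As $\preceq$ is closed from above, $x\preceq a_{\gamma_1}$. Consequently $x\le a_{\gamma_1}<x_0$. □

**Proposition 2.2.** *A bifunction belongs to $\mathcal P$ if and only if it has a compatible partial order that is closed from above.*

*Proof.* Let $f\in\mathcal P$. Write $y\prec x$ if there is a countable set $M\ni x,y$ such that $\varphi(y)<\varphi(x)$ for *every* potential $\varphi$ on $M$. Call such an $M$ a witness. Restrictions of potentials are potentials, so every countable superset of a witness is a witness. Hence $\prec$ is transitive. It is irreflexive because potentials exist, and it is compatible by definition.

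Suppose $x_{n+1}\prec x_n$ and $x_n\to x$. Let $M$ contain $x$ and witnesses for all these inequalities. Every potential on $M$ satisfies $\varphi(x)\le\lim\varphi(x_n)<\varphi(x_0)$, so $x\prec x_0$.

Conversely, suppose such an order is given and $M$ is countable. By Proposition 2.1, its restriction to $M$ extends to a linear order that is closed from above. Every countable linear order embeds in $\mathbb R$, and any such embedding is a potential on $M$. □

We next identify members of $\mathcal P$. Write $x\leadsto y$ if either $f(x,y)<0$, or there is a sequence $x_n\to y$ with $x_0=x$ and $f(x_n,x_{n+1})<0$ for all $n$. Consider the following conditions.

- **(W1)** There is no loop $x^1\leadsto x^2\leadsto\dots\leadsto x^k\leadsto x^1$ with $k\ge1$.
- **(W2)** If $x_n\to x$, $y\in D$, and
$$f(x_n,x_m)\ge0,\qquad f(x_n,x)\ge0,\qquad f(x_n,y)\ge0\qquad\text{for all } n,m,$$
then $f(x,y)\ge0$.

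Condition (W2) resembles the continuity condition of Brezis, Nirenberg and Stampacchia [4]. It involves only sequences in which no term improves another.

**Proposition 2.3.** *Each of the following implies $f\in\mathcal P$.*

(i) *$f\in\mathcal A$, and for every countable $M\subseteq D$ there is $z\in D$ such that $f(z,\cdot)$ is lower semicontinuous from above on $M$, or $f(\cdot,z)$ is upper semicontinuous from below on $M$.*

(ii) *$f(x,y)\ge\varphi(y)-\varphi(x)$ for all $x,y$, where $\varphi$ is lower semicontinuous from above.*

(iii) *(W1) and (W2) hold.*

*Proof.* Case (ii) is immediate. In case (i), both $\varphi=f(z,\cdot)$ and $\varphi=-f(\cdot,z)$ satisfy $\varphi(y)-\varphi(x)\le f(x,y)$, so one of them is a potential on $M$.

For (iii), let $R(x)$ be the set of points reachable from $x$ by a finite, nonzero number of steps $\leadsto$. By (W1), $x\notin R(x)$. Thus $y\in R(x)$ implies $R(y)\subsetneq R(x)$, and
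$$y\prec x\iff R(y)\subsetneq R(x)$$
defines a compatible strict order. By Proposition 2.2, it suffices to show that this order is closed from above.

Let $x_{n+1}\prec x_n$ and $x_n\to x$. Compatibility gives $f(x_n,x_m)\ge0$ for $m\le n$. We claim that $R(x)\subseteq R(x_1)$.

Suppose $w\in R(x)\setminus R(x_1)$. Then $w\notin R(x_n)$ for all $n\ge1$. The first improvement on a route from $x$ to $w$ gives a point $y$ with $f(x,y)<0$ and $w\in\{y\}\cup R(y)$. Since $w\notin R(x_n)$, we must have
$$f(x_n,x)\ge0,\qquad f(x_n,y)\ge0,\qquad n\ge1.$$

By Ramsey's theorem there are indices $1\le n_0<n_1<\cdots$ such that the numbers $f(x_{n_j},x_{n_k})$, $j<k$, are all negative or all nonnegative. In the first case $x_{n_0}\leadsto x$, which gives $w\in R(x_{n_0})$. In the second case (W2) gives $f(x,y)\ge0$. Both are impossible.

Hence $R(x)\subseteq R(x_1)\subsetneq R(x_0)$, that is, $x\prec x_0$. □

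## 3 Existence and selection of equilibria

We begin with the main result.

**Theorem 3.1.** *Let $D$ be separable and let $f:D\times D\to\mathbb R$ be arbitrary. The following are equivalent.*

(i) *$f\in\mathcal P$.*

(ii) *There is a linear order on $D$ that is compatible with $f$ and closed from above.*

(iii) *(EP) has a consistent selection of solutions on the compact subsets of $D$.*

*In particular, even if $D$ is not separable, $f\in\mathcal P$ implies $S(K)\ne\emptyset$ for every compact $K\subseteq D$.*

*Proof.* Propositions 2.1 and 2.2 show that (i) and (ii) are equivalent.

Assume (ii). By Lemma 2.1, every compact $K$ has a least element $s(K)$. Compatibility gives $s(K)\in S(K)$, and taking least elements is consistent.

Assume (iii). As in the classical revealed preference argument [2], write $y\le x$ if $s(\{x,y\})=y$. This relation is reflexive, total and antisymmetric. Consistency gives $s(K)\le x$ for all $x\in K$. Applied to sets of three points, this excludes cycles of length three, so $\le$ is a linear order.

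If $f(x,y)<0$, then $s(\{x,y\})\ne x$, so $y<x$. Finally, let $x_n\to x$ be strictly decreasing. No $x_n$ is the least element of the compact set $\{x,x_0,x_1,\dots\}$, so that element is $x$. This proves (ii).

The last assertion follows because compact metric spaces are separable. □

**Remark 3.1.** By Proposition 2.3, Theorem 3.1 improves Theorems 3.1 and 3.2 of [6] in several respects.

- (a) The triangle inequality is not assumed.
- (b) Within $\mathcal A$, the point $\bar z$ and the choice between the two kinds of section may depend on a countable subset. For example, let $\mu$ be a probability measure on $D$. It suffices that, for each $x$, the section $f(z,\cdot)$ be lower semicontinuous from above at $x$ for $\mu$-almost every $z$.
- (c) The conclusion is a consistent selection, and the hypothesis is necessary for that conclusion.

Existence alone also follows from Proposition 2.2 and Kukushkin's theorem. What Theorem 3.1 adds to his result is that the same condition yields a consistent selection, and is therefore exact.

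For nonempty compact solution sets, finitely many convergent sequences are a sufficient test. Call a compact set *elementary* if it has finitely many accumulation points.

**Theorem 3.2.** *For any $D$ and any $f$, the following are equivalent.*

(i) *$S(K)$ is nonempty and compact for every compact $K\subseteq D$.*

(ii) *$S(K)$ is nonempty and compact for every elementary $K\subseteq D$.*

(iii) *(W1) and (W2) hold.*

*Proof.* Clearly (i) implies (ii).

Assume (ii). The points of a loop, together with the sequences realizing its steps, form an elementary set in which every point is improved. This proves (W1). Under the hypotheses of (W2), the set $K=\{x,y,x_0,x_1,\dots\}$ is elementary and every $x_n$ belongs to $S(K)$. Hence $x\in S(K)$, and $f(x,y)\ge0$.

Assume (iii). Proposition 2.3 and Theorem 3.1 give $S(K)\neq\emptyset$. If $x_n\in S(K)$ and $x_n\to x$, then (W2) applies to every $y\in K$. So $S(K)$ is closed. □

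**Remark 3.2.**

- (a) For $f(x,y)=\varphi(y)-\varphi(x)$, conditions (W1) and (W2) together say exactly that $\varphi$ is lower semicontinuous from above. Theorem 3.2 thus extends to all bifunctions the Weierstrass theorem of [7], on which [6] relies.
- (b) In metric spaces, Theorem 3.2 contains [11, Theorem 2.7]. Indeed, suppose that the sets $\{x:f(x,y)\ge0\}$ are closed and that there are no finite improvement cycles. Then (W2) is clear. Given a loop, let $y^i$ be the first improvement of $x^i$ used in it. The set of points improved by $y^{i+1}$ is a neighbourhood of $x^{i+1}$, so a finite improvement path leads from $y^i$ to $y^{i+1}$. These paths form a finite cycle. Hence (W1) holds.

The first example shows that both theorems go beyond real potentials on $D$, even within $\mathcal A$.

**Example 3.1.** Enumerate $\mathbb Q\cap[0,1]$ without repetition as $(q_n)_{n\ge1}$. Let $D\subset\mathbb R^2$ be the compact set of the points
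$$a_t=(t,0),\qquad b_t=(t,-1),\qquad c_n=(q_n,1/n),\qquad t\in[0,1],\ n\ge1.$$
Put $\psi(a_t)=(t,0)$, $\psi(b_t)=(t,1)$ and $\psi(c_n)=(q_n,2)$. Define $f(x,y)=p(\psi(y)-\psi(x))$, where
$$p(v)=\begin{cases}-v_1-v_2&\text{if }v\in\mathbb R^2_+,\\ 4-v_1-v_2&\text{otherwise.}\end{cases}$$
The function $p$ is subadditive, so $f\in\mathcal A$. Moreover, $y$ improves $x$ exactly when $\psi(y)-\psi(x)\in\mathbb R^2_+\setminus\{0\}$.

Each step $\leadsto$ strictly increases $\psi$ lexicographically, so (W1) holds. Among any four distinct points, one improves another. A sequence as in (W2) is therefore eventually constant, and (W2) holds too.

Suppose $\varphi$ were a potential on $D$. For $t<u$, choose rationals $t<q_{n_k}\uparrow u$. Then $c_{n_k}\to a_u$, and
$$\varphi(a_u)\le\lim_k\varphi(c_{n_k})<\varphi(b_t)<\varphi(a_t).$$
The intervals $(\varphi(b_t),\varphi(a_t))$ would be uncountably many, nonempty and pairwise disjoint, which is impossible.

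Thus neither the hypotheses of [6] nor Proposition 2.3(ii) hold. The set $\{x:f(x,b_1)\ge0\}$ contains every $c_n$ and no $a_t$, so it is not closed, and [11, Theorem 2.7] does not apply either.

The next example, in the spirit of the impossibility theorem of [13], shows why the conclusions have to say more than existence.

**Example 3.2.** Let $\mathbb T=\mathbb R/\mathbb Z$, let $\theta$ be irrational, and put $D=\mathbb T\times(\{0\}\cup\{1/n:n\ge1\})$. Partition $D$ into the classes
$$\Gamma_t=\{(t,0)\}\cup\{(t+\theta,1/n):n\ge1\}.$$
Let $h(t,0)=2$ and $h(t,1/n)=1/n$. Set $f(x,y)=h(y)-h(x)$ if $x,y$ are in the same class, and $f(x,y)=h(y)-h(x)+2$ otherwise. Then $f\in\mathcal A$, improvements occur only within a class, and $S(D)=\emptyset$.

If a compact set without solutions meets $\Gamma_t$, it contains infinitely many points of $\Gamma_t$, and hence contains $(t+\theta,0)$. Iterating shows that it contains $\mathbb T\times\{0\}$. So $f$ is solvable on every countable compact set, and the implication (ii)⇒(i) of Theorem 3.2 fails if compactness of $S(K)$ is omitted.

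Define $g\in\mathcal A$ in the same way after splitting $\Gamma_0$ into singletons. A compact set without solutions for $g$ would avoid $\Gamma_0$ and yet contain $\mathbb T\times\{0\}$. Hence $g$ is solvable on every compact set.

Every countable subset of $D$ can be rotated off $\Gamma_0$. So every countable subproblem of $f$ is isometric to a subproblem of $g$. Therefore, even in $\mathcal A$, mere solvability on all compact sets cannot be characterized by requiring an isometry-invariant property of all countable subproblems.

Separability cannot be removed from Theorem 3.1 or Proposition 2.1.

**Example 3.3.** Let $T$ be the set of nonempty finite sequences of distinct elements of an uncountable set $\Lambda$, and let $D=T\cup\{z_\alpha:\alpha\in\Lambda\}$. For distinct $u,v\in T$ ending in $\alpha$, put $d(u,z_\alpha)=1/|u|$ and $d(u,v)=1/|u|+1/|v|$, where $|u|$ is the length of $u$. All other distances between distinct points equal $2$.

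Write $y\prec x$ if $y\in T$ and either $y$ properly extends $x$ or $x\notin T$. Set $f(x,y)=-1$ in that case and $f(x,y)=0$ otherwise. No strictly decreasing sequence converges, so $f\in\mathcal P$ by Proposition 2.2.

A consistent selection would give a linear order as in Theorem 3.1(ii), since that implication does not use separability. For each $\alpha$, some $t_\alpha\in T$ ending in $\alpha$ would lie below all sufficiently long sequences ending in $\alpha$. Otherwise a strictly decreasing sequence in $T$ would converge to $z_\alpha$, which lies above all of $T$.

Take a countably infinite $\Lambda_0\subset\Lambda$. Choose $\beta$ occurring in no $t_\alpha$ with $\alpha\in\Lambda_0$, and then choose $\alpha\in\Lambda_0$ not occurring in $t_\beta$. A long extension $u$ of $t_\alpha$ ending in $\beta$ satisfies $t_\beta<u<t_\alpha$. Symmetrically $t_\alpha<t_\beta$, a contradiction.

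We turn to noncompact sets. One further condition gives an exact result, with no compactness assumption on balls.

- **(W3)** Every sequence in $D$ without a convergent subsequence in $D$ has indices $m<n$ with $f(x_n,x_m)<0$.

**Theorem 3.3.** *The set $S(K)$ is nonempty and compact for every nonempty relatively closed $K\subseteq D$ if and only if (W1), (W2) and (W3) hold.*

*Proof.* Conditions (W1) and (W2) are necessary by Theorem 3.2. Suppose a sequence violates (W3). By Ramsey's theorem it has a subsequence of distinct points on which the numbers $f(x_m,x_n)$, $m<n$, are all negative or all nonnegative. Its range $K$ is closed in $D$ and not compact. In the first case $S(K)=\emptyset$, and in the second $S(K)=K$. So (W3) is necessary.

Conversely, assume the three conditions. The set $S(K)$ is closed by (W2), and hence compact by (W3). Let $\preceq$ be a compatible partial order that is closed from above, as provided by Propositions 2.2 and 2.3.

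Given a chain in $K$, take a coinitial family $(x_\alpha)$ as in Lemma 2.1. Every sequence in this family has a nonincreasing subsequence, and no term of that subsequence is improved by an earlier one. By (W3), the family has compact closure in $K$. Lemma 2.1 gives it a lower bound in $K$. By Zorn's lemma, $K$ has a minimal element, which solves (EP). □

For the coercive setting of [6], suppose that $X$ carries a topology $\tau$ such that:

- **(A1)** closed balls are $\tau$-compact;
- **(A2)** each function $d(\cdot,y)$ is $\tau$-lower semicontinuous;
- **(A3)** $\tau$-compact sets are Fréchet–Urysohn.

These hold in $\mathbb R^N$. They also hold for the weak topology of any reflexive Banach space, since weakly compact subsets of Banach spaces are Fréchet–Urysohn [10]. In the next theorem all topological notions, including potentials, refer to $\tau$.

**Theorem 3.4.** *Assume (A1)–(A3). Let $D$ be closed, $C\subseteq D$ compact and $\hat x\in X$. Let $c:D\setminus C\to D$ satisfy $d(c(x),\hat x)<d(x,\hat x)$. Suppose that every countable $M\subseteq D$ carries a potential $\varphi$ such that*
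$$\varphi(c(x))\le\varphi(x)\quad\text{whenever } x\in M\setminus C\text{ and }c(x)\in M.$$
*Then $S(D)\cap C\ne\emptyset$.*

*Proof.* Call these potentials admissible. Write $y\preceq x$ if there is a countable $M\ni x,y$ on which every admissible potential satisfies $\varphi(y)\le\varphi(x)$. Taking unions of witnesses, as in Proposition 2.2, shows that $\preceq$ is a preorder closed from above. Moreover $c(x)\preceq x$, and
$$f(x,y)<0\quad\Longrightarrow\quad y\preceq x\ \text{ and }\ x\not\preceq y. \tag{1}$$

Write $y\preceq' x$ if $y\preceq x$ and $d(y,\hat x)\le d(x,\hat x)$. By (A2), this preorder is also closed from above. Given $x\in D$, apply Lemma 2.1 to the compact set $\{y\in D:d(y,\hat x)\le d(x,\hat x)\}$. We obtain a $\preceq'$-minimal point $w\preceq' x$. If $w\notin C$, the point $c(w)$ contradicts minimality. Thus below every $x\in D$ there is a point of $C$.

Now let $\bar x$ be $\preceq$-minimal in $C$. If $f(\bar x,y)<0$, choose $w\in C$ with $w\preceq y\preceq\bar x$. Minimality gives $\bar x\preceq w\preceq y$, contrary to (1). □

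**Remark 3.3.** The coercivity condition of [6] provides such a map $c$ with $f(x,c(x))\le0$. The potentials in Proposition 2.3(i) and (ii) are then admissible. So, under (A3), Theorem 3.4 improves [6, Theorem 3.3] as follows.

- (a) The triangle inequality is not assumed.
- (b) Within $\mathcal A$, one semicontinuous section for each countable set suffices, in place of all sections $f(x,\cdot)$ with $x\in C$.
- (c) That section may be taken in either variable.

Assumption (A3) is not stated in [6], but some sequential assumption is needed there too if compactness is understood in terms of open covers. Take $X=D=C=\beta\mathbb N$, with the discrete metric and with $\tau$ the Stone–Čech topology. Then (A1) and (A2) hold. Convergent sequences are eventually constant, so every function is lower semicontinuous from above. Yet $f(x,y)=\varphi(y)-\varphi(x)$ has no equilibrium if $\varphi$ has no minimum.

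## 4 Solvability of systems of equilibrium problems

Let $D_1,\dots,D_m$ be metric spaces, give $D=\prod_iD_i$ the maximum metric, and let $f_i:D\times D_i\to\mathbb R$. For $K=\prod_iK_i\subseteq D$, let $\Sigma(K)$ be the set of points

$$\bar x\in K\ \text{ such that }\ f_i(\bar x,y_i)\ge0\ \text{ for all } i \text{ and all } y_i\in K_i. \tag{SEP}$$

In [6] it is assumed that $f_i(x,x_i)=0$ and $f_i(x,y_i)\le f_i(x,z_i)+f_i(z,y_i)$. Taking $z_i=x_i$ shows that $f_i(x,y_i)$ then depends only on $(x_i,y_i)$, so the system splits into independent problems.

The next theorem allows arbitrary coupling, and cycles of unilateral improvements are not excluded. It does not follow from Theorem 3.2, because only product sets are tested.

**Theorem 4.1.** *The set $\Sigma(K)$ is nonempty and compact for every product $K$ of compact sets if and only if this holds for every product of elementary sets.*

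*Proof.* Only sufficiency needs proof. Put $F(x,y)=\min_i f_i(x,y_i)$, and understand improvements with respect to $F$. Testing singletons gives $F(x,x)\ge0$.

For $H\subseteq D$, let $[H]$ be the product of the projections of $H$. A point $x\in H$ belongs to $\Sigma([H])$ exactly when no point of $H$ improves it. If $H$ is elementary, so are its projections. Taking $H=\{x,y,x^0,x^1,\dots\}$ with $x^n\to x$ shows that $F$ satisfies (W2). Hence $\Sigma(K)$ is closed for every product $K$ of compact sets.

Suppose $\Sigma(K)=\emptyset$. We claim that for each $p\in K$ there are $\rho>0$ and a finite set $G_p\subseteq K$ with the following property: every $x\in K\cap B(p,\rho)$ is improved either by a point of $G_p$ or by points of $K$ arbitrarily close to $p$.

If the claim fails at $p$, take $y\in K$ improving $p$ and put $\rho_0=1$. We can recursively choose $x^n\in K\cap B(p,\rho_n)$ and $0<\rho_{n+1}<\rho_n/2$ so that $x^n$ is improved by no point of
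$$\{p,y,x^0,\dots,x^{n-1}\}\cup\bigl(K\cap B(p,\rho_{n+1})\bigr).$$
Then $x^n\to p$, and (W2) gives $F(p,y)\ge0$. This contradiction proves the claim.

Cover $K$ by finitely many of these balls. Let $G$ be the finite set consisting of their centres and the corresponding sets $G_p$. For every $x\in K$ and $n\ge1$, we can choose $y(x,n)\in K$ with
$$F(x,y(x,n))<0,\qquad \operatorname{dist}(y(x,n),G)<1/n.$$
Define
$$M_0=[G],\qquad M_{k+1}=\bigl[M_k\cup\{y(x,n):x\in M_k,\ n\ge1\}\bigr].$$
Their union $M$ is a countable product set in $K$, and it contains $y(x,n)$ whenever $x\in M$.

List $M$ as $(a^n)_{n\ge1}$, allowing repetitions, and put $H=G\cup\{y(a^n,n):n\ge1\}$. This set is compact and its accumulation points lie in $G$, so it is elementary. Every point of $[H]\subseteq M$ is some $a^n$, and is therefore improved by $y(a^n,n)\in H$. Thus $\Sigma([H])=\emptyset$, contrary to the hypothesis. □

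**Remark 4.1.** Theorem 3.1 also applies to coupled systems. Put $f(x,y)=-1$ if, for some $i$, we have $f_i(x,y_i)<0$ and $y_j=x_j$ for all $j\ne i$. Put $f(x,y)=0$ otherwise. Then $S(K)=\Sigma(K)$ for every product set $K$. If $D$ is separable and $f\in\mathcal P$, solutions of (SEP) can therefore be selected consistently on all products of compact sets.
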